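# The admissibility of the gradient test in canonical regression models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local power expansions reveal no uniform ordering of the gradient, likelihood ratio, Wald and score tests. We ask whether any test is uniformly better than the gradient test. The setting is a generalised linear model with a steep response family, canonical link, known dispersion, an intercept and at least one covariate. For simple hypotheses, the acceptance regions are all convex if and only if the response is normal, or the design is saturated and the variance function satisfies a tangent inequality. In every other model there is a null value at which, for large samples and suitable exponentially small levels, a test of the same size is more powerful at every alternative. On an open set of alternatives its power tends to one while that of the gradient test tends to zero. For Poisson, binomial, negative binomial and gamma responses, admissibility at all null values, sample sizes and critical values is equivalent to saturation. Two composite hypotheses are also examined. In particular, the gradient test of equality of two inverse normal regressions with a common unsaturated design is inadmissible at every level and every sample size.

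## 1 Introduction

Terrell (2002) added a fourth large-sample criterion to the likelihood ratio, Wald and score statistics. Let $U(\beta)$ be the total score function, and let $\widehat\beta$ and $\widetilde\beta$ be the unrestricted and restricted maximum likelihood estimators. The *gradient statistic* is
$$S_T=U(\widetilde\beta)^\top(\widehat\beta-\widetilde\beta).$$
Lemonte and Ferrari (2012a) expanded its power to order $n^{-1/2}$ under Pitman alternatives and found that none of the four tests is uniformly better than the others. Lemonte and Ferrari (2012b) reached the same conclusion in dispersion models. Vargas et al. (2013, 2014) derived Bartlett-type corrections, and Lemonte (2016) surveys the subject.

These comparisons involve four tests and nearby alternatives. They leave open whether the gradient test is *admissible*, that is, whether it can be improved at some alternatives without any loss elsewhere.

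In exponential families, admissibility requires the acceptance region, or its sections given the nuisance statistics, to be convex (Birnbaum 1955; Matthes and Truax 1967). Convexity also gives sufficient conditions (Stein 1956), and Cohen and Sackrowitz (1987) study admissibility in discrete families. The Wald statistic is known to behave badly: it can decrease as the data move away from the null hypothesis (Hauck and Donner 1977; Væth 1985). The gradient statistic in the canonical parameter does not have this defect. It is a multiple of the Jeffreys divergence (Kullback 1959) and increases along every ray from the null fit. We know of no study of its admissibility.

In this paper we study the question in canonical regression models with an intercept, a steep response family and known dispersion. Theorem 1 determines the models in which all acceptance regions are convex. In every other model it gives a uniformly better test at some null value and some exponentially small levels. One of the obstructions is simply a negative entry in the hat matrix. For count responses with an unsaturated design, it occurs at almost every null value (Theorem 2).

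We then turn to composite hypotheses. Theorem 3 concerns small-level tests of the significance of a count regression with three or more covariates in general position. Theorem 4 concerns the comparison of two unsaturated inverse normal regressions, and holds at every level and sample size. The results are then specialised to the usual families, and a short discussion describes their limits.

## 2 Notation and preliminaries

The response has density $\exp\{\eta y-b(\eta)\}$ with respect to a non-degenerate measure. Any dispersion parameter is known. The parameter $\eta$ ranges over the interior $\Theta$ of the natural parameter space. We assume that the family is *steep*, so that $M=b'(\Theta)$ is the interior of the convex hull of the support. The variance function is $V(u)=b''(\eta)$, where $u=b'(\eta)$.

A *count family* has support $\{0,1,\ldots\}$ or $\{0,\ldots,r\}$. For such a family $b''(\eta)\sim Ce^\eta$ as $\eta\to-\infty$, with $C>0$.

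Let $X$ be an $N\times p$ matrix of rank $p$, with rows $x_i^\top$ and first column $\mathbf 1$. Rows may be repeated. The design is *saturated* if it has exactly $p$ distinct rows. At row $i$ we take $n$ independent observations with $\eta=x_i^\top\beta$, and denote their average by $\bar y_i$. The parameter space is $\mathcal B=\{\beta:x_i^\top\beta\in\Theta\text{ for all }i\}$. The log-likelihood is $n\{\beta^\top T-\psi(\beta)\}$, where
$$T=X^\top\bar y,\qquad \psi(\beta)=\sum_i b(x_i^\top\beta).$$

By steepness, $\tau=\nabla\psi$ is a diffeomorphism of $\mathcal B$ onto the open convex set $\mathcal M=X^\top M^N$ (Barndorff-Nielsen 1978, Theorem 9.2). Its inverse $\widehat\beta(t)$ has derivative $K(t)^{-1}$, where $K(t)=X^\top WX$ and $W=\operatorname{diag}\{b''(x_i^\top\widehat\beta(t))\}$. For a linear hypothesis $\mathcal H_0$ on $\beta$, put $m=\tau(\widetilde\beta)$. Then
$$S_T=nJ_m(T),\qquad J_m(t)=\{\widehat\beta(t)-\widehat\beta(m)\}^\top(t-m),$$
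and
$$\nabla J_m(t)=\widehat\beta(t)-\widehat\beta(m)+K(t)^{-1}(t-m).\tag{1}$$
The gradient test with critical value $\xi>0$ rejects when $S_T>\xi$. We let it reject also when $T\notin\mathcal M$. This convention plays no part in the inadmissibility results.

A test is *inadmissible* if another test has a different power function, which is nowhere larger under $\mathcal H_0$ and nowhere smaller under the alternative. It is *strictly dominated* if another test has the same rejection probability at every null point and larger power at every alternative. We use the following theorem of Birnbaum (1955) and Stein (1956): if $\mathcal B=\mathbb R^p$, a test of a simple hypothesis that accepts exactly when $T$ lies in a closed convex set is admissible.

We say that a continuous function $J$ has a *dent at level $c$* if
$$\max\{J(t'),J(t'')\}<c<J(t)$$
for some $t$ on the segment joining $t'$ and $t''$. A function has no dent if and only if all its sublevel sets are convex. Our first lemma is an explicit form of the necessity of convexity, due to Birnbaum (1955) and Matthes and Truax (1967).

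**Lemma 1.** *Suppose that the conditional law of a statistic $Y\in\mathbb R^f$ given $Z=z$ is proportional to $e^{\theta^\top u}Q_z(du)$, where $Q_z$ is a probability measure, and that $\mathcal H_0$ is $\theta=0$. Let $B_0,\ldots,B_{f+1}$ be disjoint closed balls such that $B_0$ is interior to every simplex with one vertex in each of $B_1,\ldots,B_{f+1}$. Suppose that, for $z$ in a set of positive probability, $Q_z(B_j)>0$ for all $j$, and that for these $z$ a test $\phi$ rejects when $Y\in B_0$ and accepts when $Y\in B_1\cup\cdots\cup B_{f+1}$. Then $\phi$ is strictly dominated.*

*Proof.* Fix such a $z$, and let $\bar u_j$ be the conditional mean of $Q_z$ on $B_j$. Let $\lambda_j(u)$ be the barycentric coordinates of $u$ with respect to $\bar u_1,\ldots,\bar u_{f+1}$, and put $\lambda_j=\lambda_j(\bar u_0)>0$. Define
$$\phi^*=\phi+\epsilon\Bigl\{\sum_{j\ge1}\frac{\lambda_j\,1(Y\in B_j)}{Q_z(B_j)}-\frac{1(Y\in B_0)}{Q_z(B_0)}\Bigr\},\qquad 
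\epsilon=\min\Bigl\{Q_z(B_0),\ \min_{j\ge1}\frac{Q_z(B_j)}{\lambda_j}\Bigr\}.\tag{2}$$
For all other $z$, put $\phi^*=\phi$. Then $0\le\phi^*\le1$, and the two tests have the same conditional size.

Let $g(u)=e^{\theta^\top u}$ with $\theta\ne0$. For $u\in B_0$ we have $g(u)<\sum_j\lambda_j(u)g(\bar u_j)$. Averaging over $B_0$ and applying Jensen's inequality on each $B_j$ gives
$$E_{Q_z}(g\mid B_0)<\sum_{j\ge1}\lambda_jE_{Q_z}(g\mid B_j).$$
Hence $\phi^*$ has strictly larger conditional power. ∎

A dent of a function $J$ on an open convex subset of $\mathbb R^f$ supplies such balls. Keep $t'$ as a vertex. Replace $t''$ by $f$ nearby affinely independent points with centroid $t''$, lying in a hyperplane transversal to the segment. Then $t$ is interior to the resulting simplex. For some $\delta>0$, small balls about these points satisfy $J>c+\delta$ on $B_0$ and $J<c-\delta$ on the others.

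**Lemma 2.** *Consider $\mathcal H_0:\beta=\beta_0$, and let $m=\tau(\beta_0)$. Suppose that $J_m$ has a dent at level $c$. There is a non-empty open set $\Omega\subset\mathcal B$ with the following property. If $\xi_n/n\to c$, the gradient test $\phi_n$ with critical value $\xi_n$ is strictly dominated, for all large $n$, by a test $\phi_n^*$ such that*
$$E_\beta\phi_n\to0,\qquad E_\beta\phi_n^*\to1\qquad(\beta\in\Omega).\tag{3}$$

*Proof.* Let $Q$ be the null law of $T$. Its rate function
$$I(t)=\sup_\beta\{(\beta-\beta_0)^\top t-\psi(\beta)+\psi(\beta_0)\}$$
is strictly convex on $\mathcal M$. Let $u_j$ be the centre of $B_j$. After relabelling the vertices and moving one of them slightly, we may assume that $I(u_1)>I(u_j)$ for all $j\ne1$. Shrink the balls until $\inf_{B_1}I>I(u_j)$ for all $j\ne1$.

Cramér's theorem (Dembo and Zeitouni 1998, Corollary 6.1.6) gives
$$\limsup n^{-1}\log Q(B_1)\le-\inf_{B_1}I,\qquad \liminf n^{-1}\log Q(B_j)\ge-I(u_j)\quad\text{for all } j.$$
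Thus every ball has positive probability for large $n$, and $Q(B_1)/Q(B_j)\to0$ for $j\ne1$.

Apply Lemma 1 with $Y=T$ and $Z$ constant. The $\lambda_j$ are bounded away from zero, so eventually $\epsilon=Q(B_1)/\lambda_1$ in (2). Then $\phi_n^*=1$ and $\phi_n=0$ on $B_1$. The law of large numbers gives (3) with $\Omega=\tau^{-1}(\operatorname{int}B_1)$. ∎

The next lemma locates dents near the boundary of $\mathcal M$.

**Lemma 3.** *Fix $m,v\in\mathcal M$. Let $t_R\in\mathcal M$ and $k_R>0$ satisfy, as $R\to\infty$,*
$$t_R\to t_*,\qquad J_m(t_R)\to\infty,\qquad k_R\{1+\|\widehat\beta(t_R)\|\}\to0,\qquad k_RK(t_R)^{-1}\to A.$$
*If $(m-t_*)^\top A(v-t_*)<0$, then for all large $R$ the function $J_m$ has a dent at level $J_m(t_R)$, on the line through $t_R$ and $v$.*

*Proof.* By (1),
$$k_R\nabla J_m(t_R)^\top(v-t_R)\to-(m-t_*)^\top A(v-t_*)>0.$$
For large $R$, therefore, $J_m$ increases at $t_R$ in the direction of $v$, although $J_m(v)<J_m(t_R)$. A point slightly behind $t_R$, a point slightly ahead of it, and $v$ form a dent. ∎

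Here $R$ may run along a sequence. If it runs through a half-line and $t_R$ is continuous, there are dents at all sufficiently large levels.

## 3 Main result

Throughout this section the hypothesis is simple and $p\ge2$. Let $P=X(X^\top X)^{-1}X^\top$ be the hat matrix. Functions of vectors are taken componentwise. We derive one restriction on the response and one on the design.

**Lemma 4.** *If no $J_m$ has a dent, then*
$$2V(u)+(u_0-u)V'(u)\ge0\qquad\text{for all }u,u_0\in M.\tag{4}$$

Condition (4) says that every tangent line of $\sqrt V$ is non-negative on $M$.

*Proof.* Take $m=u_0X^\top\mathbf 1$, with $u_0=b'(\eta_0)$. Choose $h\ne0$ in the column space of $X$ with $\mathbf 1^\top h=0$. Put $t(s)=X^\top(u\mathbf 1+sh)$ and $\eta(s)=X\widehat\beta(t(s))$. Then $Pb'(\eta(s))=u\mathbf 1+sh$, and $\eta(0)$ is a constant vector. Differentiating twice and using $b'''=VV'$, we obtain
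$$\eta'(0)=h/V,\qquad \eta''(0)=-V'P(h^2)/V^2,$$
with $V$ and $V'$ evaluated at $u$. Now
$$J_m(t(s))=\{\eta(s)-\eta_0\mathbf 1\}^\top\{(u-u_0)\mathbf 1+sh\}.$$
At $s=0$ its first derivative vanishes, and its second derivative is $\|h\|^2\{2V+(u_0-u)V'\}/V^2$. A negative value would give a strict local maximum along the line, and hence a dent. ∎

**Lemma 5.** *If $M\ne\mathbb R$ and the design is not saturated, then some $J_m$ has a dent.*

*Proof.* We first show that $P$ has a negative entry. This is a special case of the known structure of non-negative idempotent matrices (Flor 1969). If there were none, the rows of $P$ would be probability vectors. For $h$ in the column space of $X$, Jensen's inequality would give $P(h^2)\ge h^2$. Both sides have the same sum, so equality would hold. The column space would then be closed under products, and so would contain every function of the row. Its dimension $p$ would equal the number of distinct rows, a contradiction.

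Let $P_{ij}<0$. By translating and, if necessary, reflecting the response, we may assume that $M=(0,a)$ with $a\le\infty$. Then $\Theta$ is unbounded below and $b'(-\infty)=0$. With $e_i$ denoting unit vectors, put
$$m=X^\top(\delta e_i+\delta^2\mathbf 1),\qquad v=X^\top(\delta e_j+\delta^2\mathbf 1).$$
For small $\delta>0$ these points belong to $\mathcal M$ and satisfy $m^\top(X^\top X)^{-1}v<0$.

Let $\beta=(\eta,0,\ldots,0)^\top$ with $\eta\to-\infty$. Then $t=\tau(\beta)\to0$ and $K(t)=b''(\eta)X^\top X$. The first coordinate $m_1$ of $m$ is positive, so $J_m(t)\sim|\eta|m_1\to\infty$. Since $b''$ is integrable at $-\infty$, we have $|\eta|b''(\eta)\to0$ along some sequence. Lemma 3 applies along it, with $k=b''(\eta)$, $t_*=0$ and $A=(X^\top X)^{-1}$. ∎

Call the model *exceptional* if the response is normal, or if the design is saturated and (4) holds. We can now state the classification.

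**Theorem 1.** *Let $p\ge2$ and consider $\mathcal H_0:\beta=\beta_0$.*

*(i) If the model is not exceptional, there are $\beta_0\in\mathcal B$, $c>0$ and a non-empty open set $\Omega$ such that, whenever $\xi_n/n\to c$, the gradient test is strictly dominated for all large $n$ by tests satisfying (3).*

*(ii) If the model is exceptional, every $J_m$ is convex. If in addition $\Theta=\mathbb R$, or the response is gamma or negative binomial, the gradient test is admissible for every $n$, $\beta_0$ and $\xi$.*

*Proof.* Suppose that no $J_m$ has a dent. Then (4) holds by Lemma 4. If $M=\mathbb R$, letting $u_0\to\pm\infty$ in (4) gives $V'=0$, so the response is normal. If $M\ne\mathbb R$, the design is saturated by Lemma 5. Thus a model that is not exceptional has a dent, and Lemma 2 gives (i).

For a normal response, $J_m$ is a positive definite quadratic. For a saturated design, $T$ is an invertible linear function of the means of the $p$ groups of identical rows. In terms of these means, $J_m$ is a positively weighted sum of functions
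$$j(u)=(u-u_0)\{\eta(u)-\eta(u_0)\},\qquad \eta(\cdot)=(b')^{-1},$$
one for each group. Since $j''(u)=\{2V(u)+(u_0-u)V'(u)\}/V(u)^2$, condition (4) makes $J_m$ convex.

Suppose that $\Theta=\mathbb R$. We have
$$J_m(\tau(\beta))=I(\tau(\beta))+\{\psi(\beta)-\psi(\beta_0)-(\beta-\beta_0)^\top m\}.\tag{5}$$
Both terms are non-negative. The second is convex on $\mathbb R^p$ with a unique minimum, so its sublevel sets are compact. The acceptance region is therefore compact and convex, and the Birnbaum–Stein theorem applies.

For the two remaining families we use a generalised Bayes argument, as in Brown and Marden (1989). For the gamma family $V=u^2/\kappa$, and for the negative binomial family $V=u+u^2/\kappa$. In both cases $j''(u)=\int_0^\infty e^{-su}\rho(s)\,ds$, where, respectively,
$$\rho(s)=\kappa u_0s^2,\qquad \rho(s)=1+u_0s-e^{-\kappa s}\{1+(\kappa+u_0)s\}.$$
The second function is non-negative because $e^{\kappa s}\ge1+\kappa s$. Since $j(u_0)=j'(u_0)=0$,
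$$j(u)=\int_0^\infty q_s(u)\,\frac{\rho(s)}{s^2}\,ds,\qquad q_s(u)=e^{-su}-e^{-su_0}\{1-s(u-u_0)\}\ge0.$$
By monotone convergence this also holds at $u=0$, where $j=\infty$. Accordingly, put $S_T=\infty$ off $\mathcal M$.

Let $\phi'$ be at least as good as the gradient test $\phi$, and put $D=\phi'-\phi$. Write $E_0$ for the null expectation. By continuity, $E_\beta D$ attains the minimum value zero at $\beta_0$. Hence $E_0D=0$ and $E_0(D\bar Y)=0$ for each group mean $\bar Y$. The natural parameter of a single group can be lowered by any amount, so $E_0(De^{-s\bar Y})\ge0$ for all $s>0$. It follows that $E_0\{Dq_s(\bar Y)\}\ge0$, and Tonelli's theorem gives
$$E_0(D^+S_T)\ge E_0(D^-S_T).$$
But $D^+$ vanishes off $\{S_T\le\xi\}$, $D^-$ vanishes off $\{S_T>\xi\}$, and $E_0D^+=E_0D^-$. Hence $D=0$ almost surely. ∎

The following families satisfy (4), as is checked in Section 5.

**Corollary 1.** *For Poisson, binomial, negative binomial or gamma responses with $p\ge2$, the gradient test of a simple hypothesis is admissible for all $n$, $\beta_0$ and $\xi$ if and only if the design is saturated.*

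The likelihood ratio and score statistics are closed convex functions of $T$. For Poisson and binomial responses these two tests are therefore admissible with *every* design.

At exponentially small levels, it is known that the likelihood ratio test can be far more powerful than its rivals at some alternatives (Hoeffding 1965). The point of Theorem 1 is that the gain (3) is obtained with no loss at any alternative, in finite samples. For count responses the null value need not be specially chosen.

**Theorem 2.** *Take a count family and an unsaturated design. Suppose that $m=\tau(\beta_0)$ lies in no proper subspace spanned by rows of $X$, which is the case for almost every $\beta_0$. Then the conclusion of Theorem 1(i) holds at this $\beta_0$ for every sufficiently large $c$.*

*Proof.* We first find $g\ne0$ such that $g^\top m=0$ and the half-space $\{x:g^\top x\ge0\}$ contains $p$ independent rows. By Carathéodory's theorem and the assumption on $m$, we may relabel the rows so that $m=\sum_{l\le p}a_lx_l$, with $x_1,\ldots,x_p$ independent and all $a_l>0$.

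Let $x_*=\sum_l\zeta_lx_l$ be a row different from these. Since $\sum_l\zeta_l=1$, at least two coefficients are non-zero. Label two of them so that $\zeta_1/a_1\ge\zeta_2/a_2$. Define $g$ by
$$g^\top x_1=1/a_1,\qquad g^\top x_2=-1/a_2,\qquad g^\top x_l=0\quad(3\le l\le p).$$
Then $g^\top m=0$, and the independent rows $x_1,x_*,x_3,\ldots,x_p$ lie in the half-space.

For $s\ge0$, put $W_s=\operatorname{diag}\{\exp(sg^\top x_i)\}$ and $w_s=W_sX(X^\top W_sX)^{-1}m$. This vector minimises $w^\top W_s^{-1}w$ subject to $X^\top w=m$. Expanding $m$ in the independent rows just found shows that the minimum is bounded in $s$. Hence $w_{s,i}\to0$ as $s\to\infty$ whenever $g^\top x_i<0$.

Suppose that $w_s\ge0$ for every $s$. Its coordinates sum to $m_1$, so it has a limit point $w\ge0$ as $s\to\infty$. Then $0=g^\top m=\sum_iw_ig^\top x_i$, and no term is negative. Thus $m$ is a combination of rows orthogonal to $g$, contrary to the assumption.

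Consequently $x_j^\top Am<0$ for some $j$ and some fixed $s$, where $A=(X^\top W_sX)^{-1}$. Take $v=X^\top(\delta e_j+\delta^2\mathbf 1)$ with $\delta$ small, so that $m^\top Av<0$. Along $\beta=sg-(R,0,\ldots,0)^\top$, the conditions of Lemma 3 hold with $t_*=0$ and $k_R=Ce^{-R}$. There are thus dents at all large levels, and Lemma 2 completes the proof. ∎

## 4 Power comparisons under composite hypotheses

We first consider the significance of the regression. Write $x_i^\top=(1,z_i^\top)$ with $z_i\in\mathbb R^d$, and let $\bar z$ be the average of the $z_i$. The hypothesis is that all $d$ slopes vanish, and the intercept is a nuisance parameter.

Points are in *general position* if no $d+1$ of them lie on a hyperplane. When the covariates are drawn from a density and $N>d$, the points $z_1,\ldots,z_N,\bar z$ are almost surely in general position. The geometric fact that we need is the following.

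**Lemma 6.** *Let $z_1,\ldots,z_N$ be in general position, with $d\ge3$ and $N\ge d+2$. Then some $d$ of the points can be strictly separated from the others by a hyperplane, while their own affine hull has points strictly on both sides.*

*Proof.* The convex hull is a simplicial polytope. Take a face with $d-1$ vertices and rotate a supporting hyperplane about it. The remaining points, of which there are at least three, are met one at a time. When the third is met, the hyperplane contains $d$ points $a_1,\ldots,a_d$ and has exactly two points $a',a''$ strictly on one side.

A small perturbation of this hyperplane can put each $a_l$ on whichever side we choose. Hence each of the sets
$$\{a',a'',a_l,a_4,\ldots,a_d\},\qquad l=1,2,3,$$
can be strictly separated from the other points. Their affine hulls are three distinct hyperplanes through a common flat of dimension $d-2$. Project along this flat onto a plane. We obtain three distinct lines through the origin, containing the non-zero images of $a_1,a_2,a_3$, respectively. At least one of these lines strictly separates the other two images. ∎

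**Theorem 3.** *Take a count family. Let $d\ge3$ and $N\ge d+2$, and let $z_1,\ldots,z_N,\bar z$ be in general position. There is $c_0$ such that, if $\xi_n/n\to c\ge c_0$, the gradient test that all slopes vanish is strictly dominated for all large $n$. For Poisson responses there is $\xi_0$, depending only on the design, such that the test is strictly dominated for every $n\ge1$ and every $\xi\ge\xi_0$.*

*Proof.* Write $T=(T_1,T_2^\top)^\top$, where $T_1=\sum_i\bar y_i$. The null fit is $m=T_1(1,\bar z^\top)^\top$. We work on the section $T_1=1/2$ of $\mathcal M$. It consists of the points $(1,z^\top)^\top/2$ with $z$ interior to the convex hull of the $z_i$.

Label the points given by Lemma 6 as $z_1,\ldots,z_d$. After further relabelling, there is an affine function $w$ with
$$0=w(z_1)<w(z_2)<\cdots<w(z_N).$$
Let $a(z)=g^\top(1,z^\top)^\top$ vanish at $z_1,\ldots,z_d$ and equal one at $z_{d+1}$. By general position, $a(\bar z)\ne0$. By Lemma 6, there is an interior point $z$ with $a(z)a(\bar z)<0$. Put $v=(1,z^\top)^\top/2$.

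Let $t_R$ correspond to the linear predictor $\eta_R-Rw(z_i)$, where $\eta_R$ is determined by
$$\sum_ib'(\eta_R-Rw(z_i))=1/2.$$
As $R\to\infty$, we have $b'(\eta_R)\to1/2$, $t_R\to t_*=x_1/2$ and $J_m(t_R)\sim Rw(\bar z)/2$.

The weights $W_i$ in $K(t_R)$ are of exact order $e^{-Rw(z_i)}$. In the basis $x_1,\ldots,x_{d+1}$, therefore,
$$K(t_R)=\operatorname{diag}(W_1,\ldots,W_{d+1})+o(W_{d+1}).$$
It follows that $W_{d+1}K(t_R)^{-1}\to gg^\top$. Also $\widehat\beta(t_R)=O(R)$, and
$$(m-t_*)^\top gg^\top(v-t_*)=a(\bar z)a(z)/4<0.$$
Lemma 3, with $k_R=W_{d+1}$, gives dents within the section at all levels $c\ge c_0$, for some $c_0>0$.

Apply Lemma 1 with $Y=T_2$ and $Z=T_1$, at the value $Z=\lfloor n/2\rfloor/n$. Every allocation of $\lfloor n/2\rfloor$ counts to the $N$ rows has positive probability. Hence each ball has positive conditional probability for large $n$. By continuity, the strict inequalities on the balls persist when $T_1$ is close to $1/2$. Thus there are $\delta>0$ and $n_0$ such that the test is strictly dominated whenever $n\ge n_0$ and $|\xi/n-c|<\delta$.

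For Poisson responses, express the problem in terms of the row totals $n\bar y_i$. Changing $n$ only shifts the intercept, and leaves $S_T$ the same function of these totals. The intervals $(n(c_0-\delta),n(c_0+\delta))$, $n\ge n_0$, cover a half-line, which gives the last assertion. ∎

The restriction to small levels can disappear altogether. Consider two independent groups, each with design $X$ and $n$ replicates, and with coefficient vectors $\beta$ and $\beta'$. We test $\mathcal H_0:\beta=\beta'$.

**Theorem 4.** *For inverse normal responses with a common known dispersion and an unsaturated design, the gradient test of $\beta=\beta'$ is strictly dominated for every $n\ge1$ and every $\xi>0$. For fixed $\xi$, the dominating tests can be chosen so that the supremum of the gain in power is the same positive number for all $n$.*

*Proof.* Let $T$ and $T'$ be the sufficient statistics of the two groups, and put $m=(T+T')/2$. Then $S_T=nL_m(T)$, where
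$$L_m(t)=J_m(t)+J_m(2m-t),\qquad t\in\mathcal M\cap(2m-\mathcal M).$$
Here $\mathcal M$ is a cone. Take $m$, $v$ and the path $t\to0$ from the proof of Lemma 5, and scale $v$ down so that $2m-v\in\mathcal M$. Along the path, $J_m(2m-t)$ and its gradient remain bounded. The proof of Lemma 3 therefore shows that $L_m$ has a dent at some level $c>0$.

Since $b'(\eta)$ is proportional to $(-\eta)^{-1/2}$, we have $\widehat\beta(st)=s^{-2}\widehat\beta(t)$ for $s>0$. Hence
$$L_{sm}(st)=L_m(t)/s.\tag{6}$$
Rescaling $m$ thus produces a dent at any prescribed level, in particular at $\xi/n$. The corresponding balls remain valid for all values of $m$ in a neighbourhood. Moreover, $(T,T')$ has a positive density on $\mathcal M^2$. Lemma 1 applies with $Y=T$, $Z=m$ and $\theta=n(\beta-\beta')$.

Finally, $\bar y_i/n$ is inverse normal with the dispersion of a single observation, and $S_T=L_{m/n}(T/n)$ by (6). The testing problem is therefore the same for every $n$, up to a rescaling of the parameters. ∎

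## 5 Special models

We now apply the results to simple hypotheses in the usual families, with $p\ge2$. Let $H(u,u_0)$ denote the left-hand side of (4).

1. **Normal.** The gradient test is admissible for every design.

2. **Poisson, binomial and negative binomial.** The values of $H$ are, respectively,
$$u+u_0,\qquad \{u(r-u_0)+u_0(r-u)\}/r,\qquad u+u_0+2uu_0/\kappa.$$
All are positive, so Corollary 1 and Theorem 2 apply. A logistic regression on one covariate with three distinct values is already unsaturated.

3. **Gamma.** Here $H=2uu_0/\kappa>0$, and Corollary 1 applies. After a transformation of the response, this covers most of the examples of Lemonte and Ferrari (2012a): the normal and inverse normal with known mean, and the truncated extreme value, Pareto, Laplace and power distributions. The regression must be linear in the natural parameter.

4. **Inverse normal and hyperbolic secant.** Up to constant factors, $V=u^3$ and $V=1+u^2$. These give $H=u^2(3u_0-u)$ and $H=2(1+uu_0)$. Condition (4) fails, so Theorem 1(i) applies to every design, saturated or not.

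5. **Gaussian graphical models with zero mean.** The proofs of Lemmas 1–3 hold in any steep exponential family. Here $T=\Pi S$, where $S$ is the sample covariance matrix and $\Pi$ sets to zero the off-diagonal entries of non-edges. We use the trace inner product.

   At $t=\delta I$, the map $K(t)$ is $2\delta^2$ times the identity and $\widehat\beta(t)=-I/(2\delta)$. By Lemma 3, $J_m$ has a dent whenever $\operatorname{tr}(mv)<0$ for some $v\in\mathcal M$. Suppose that the graph has an induced path on three vertices. Let $a=(1,1,1)^\top$ and $a'=(1,-1,1)^\top$ on that path, with zeros elsewhere. Then $\operatorname{tr}\{\Pi(aa^\top)\Pi(a'a'^\top)\}=-1$. Adding a small multiple of $I$ to both matrices gives suitable $m$ and $v$. The conclusion of Theorem 1(i) thus holds for every graph that is not a disjoint union of complete graphs.

A point of high leverage can make the Poisson test inadmissible at conventional levels.

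**Proposition 1.** *For every $\xi>0$ there is $\beta_0$ such that, in the Poisson regression with $n=1$ and covariate values $0,1,L$, the gradient test of $\beta=\beta_0$ is inadmissible for all large $L$.*

*Proof.* Let the null means at $0$ and $1$ be $k+1$ and $k-\Delta$, where $k$ is an integer and $0<\Delta<k$. Consider the three samples $(y,k,0)$ with $y=k-1,k,k+1$. The ratio $r$ of the second fitted mean to the first solves
$$\frac{r+Lr^L}{1+r+r^L}=\frac{k}{y+k}.$$
As $L\to\infty$, it follows that $r\to\min(1,k/y)$ and $r^L\to0$. The first two fitted means therefore tend to $(y,k)$ if $y\ge k$, and both tend to $k-1/2$ if $y=k-1$.

We have $S_T=\sum_i(y_i-\mu_i)\log(\widehat\mu_i/\mu_i)$, where the $\mu_i$ are the null means, and the third term tends to zero. Put $G=\Delta\log\{k/(k-\Delta)\}$. The three limits of $S_T$ are
$$G+2\log\Bigl(1+\frac3{2k-1}\Bigr)+\Delta\log\Bigl(1-\frac1{2k}\Bigr),\qquad G+\log\Bigl(1+\frac1k\Bigr),\qquad G.$$
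The first is at most $G$ when $k>\Delta\ge7$. For large $k$ we can choose $\Delta\ge7$ with $G<\xi<G+\log(1+1/k)$. For large $L$, the test then rejects the middle sample and accepts the other two.

Remove a small null probability $2\epsilon$ of rejection from the middle sample, and add $\epsilon$ to each of the others. The size is unchanged. The power changes by a positive multiple of $\cosh\delta-1$, where $\delta$ is the departure of the intercept from its null value. ∎

For example, null means $21$ and $10.6$ give the limits $5.878$, $6.017$ and $5.968$. The 5% point of $\chi^2_2$ is $5.991$.

## 6 Discussion

The absence of a uniform ordering of local powers does not make the gradient test admissible. For simple hypotheses in unsaturated Poisson and logistic regressions it can be uniformly improved at suitable null values and levels, whereas the likelihood ratio and score tests never can. The dominating tests constructed here are randomised. They establish inadmissibility and are not proposed for routine use.

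Earlier comparisons could not detect this, for two reasons. First, $J_m$ increases along rays from $m$, so no dent occurs when a single restriction is tested. Second, $J_m$ is convex near $m$, and by (5) its sublevel sets shrink to $m$. When $\Theta=\mathbb R$, the test of a fixed simple hypothesis with a fixed critical value is therefore admissible for all large $n$. The small levels in Theorems 1 and 2 thus cannot be replaced by a fixed level in general. Theorem 4 escapes this limitation because the nuisance parameter is unrestricted: the gain that persists as $n$ grows occurs at means proportional to $n$.

Lemonte and Ferrari (2012a), following Terrell, suggest using a bias-corrected estimator or changing the parameterisation. A correction of order $n^{-1}$, such as that of Cox and Snell (1968), does not affect Theorems 1(i) and 2. Their proofs use only that $S_T/n$ is uniformly close to $J_m$ on finitely many balls. A change of parameterisation can help. For a simple hypothesis in the mean parameter $\tau$, the gradient statistic equals the score statistic.

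For gamma regression and Gaussian graphical models, the convexity of $J_m$ is related to the negative curvature property of conic barrier functions (Myklebust and Tunçel 2014; Dahl et al. 2025). Our proofs do not use that theory.

We have not decided admissibility for exceptional models with $\Theta\ne\mathbb R$, other than the gamma and negative binomial. Unknown dispersion and a classification for general composite hypotheses also remain open.
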